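\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The spectrum of the clamped Hahn beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39A13; Secondary 39A70, 47A75, 49R05}

\keywords{Hahn's calculus, second variation, Weyl's law, theta functions, Riesz bases}

\begin{abstract}
We find Weyl's law for quadratic Hahn variational problems of order $r$ with clamped ends $a$ and $b$. We assume that $a$, $b$ and the fixed point $\omega_0$ of the Hahn shift lie on different orbits, that the coefficients are bounded and the density is positive, and that the leading coefficient and the density are continuous and positive at $\omega_0$. The eigenvalues are then asymptotic to a single geometric progression, which depends on the interval only through $(\omega_0-a)(b-\omega_0)$. For coefficients smooth near $\omega_0$, the whole asymptotic expansion depends on the interval only through this product. When $\omega_0\notin[a,b]$, both the energy and the mass are indefinite. The root functions still form a Riesz basis, and all but finitely many eigenvalues are real, positive for even $r$ and negative for odd $r$.
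\end{abstract}

\maketitle

\section{Introduction}

A uniform beam reveals its length through its high frequencies. For the equation $(-1)^ry^{(2r)}=\lambda y$ on $[a,b]$ with clamped ends, Weyl's law reads $\lambda_n\sim(\pi n/(b-a))^{2r}$; see \cite{BW} for refinements. The case $r=1$ is the string and $r=2$ is the beam. We ask what becomes of this law in Hahn's quantum calculus.

Let $0<q<1$, $\omega>0$ and $\sigma(t)=qt+\omega$. Hahn's operator is
\[
D_{q,\omega}[y](t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t},
\]
and it is inverted by the Jackson--N\"orlund integral \cite{AHA}. The associated calculus of variations began with \cite{MT}. Brito da Cruz, Martins and Torres \cite{BMT} extended it to higher order, motivated by the equilibrium of a beam whose bending energy involves $D^2_{q,\omega}[y]$. For the vibrations of such a beam, their Euler--Lagrange equation gives
\begin{equation}\label{eq:uniform}
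\begin{gathered}
(-1)^rq^{-r(r-1)/2}D^{2r}_{q,\omega}[y]=\lambda\, y\circ\sigma^r,\\
D^i_{q,\omega}[y](a)=D^i_{q,\omega}[y](b)=0,\qquad 0\le i<r.
\end{gathered}
\end{equation}
We call this the \emph{uniform problem}. The ends in \cite{BMT} are arbitrary, so in general the integral is carried by two orbits of $\sigma$. They communicate only through the fixed point $\omega_0=\omega/(1-q)$. If $\omega_0\notin[a,b]$, one of the two orbits has negative weights. This case occurs whenever $q$ is close enough to $1$, with $\omega$, $a$ and $b$ fixed.

The Sturm--Liouville theory of \cite{AHM} and the eigenvalue asymptotics of \cite{AM} concern $r=1$ and an interval that ends at the fixed point. There is then one orbit, and the eigenvalues grow like $q^{-2n}$. For constant coefficients they are given by zeros of Hahn--Exton $q$-Bessel functions, which are located precisely in \cite{ABC,SS}. Explicitly solvable second-order operators on two orbits, one on each side of the fixed point, are diagonalized in \cite{Gro,KSt}. There a sequence of eigenvalues is governed by a theta function of the product of the two base points, and we borrow this mechanism. Exponential growth of eigenvalues is also known for differential operators with discrete self-similar weights \cite{NS,VS}. We know of no earlier eigenvalue asymptotics for \eqref{eq:uniform} with $r\ge2$, or with $\omega_0\notin[a,b]$.

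Suppose that $a$, $b$ and $\omega_0$ lie on different orbits, and put
\begin{equation}\label{eq:Lambda}
h=(1-q)^2(\omega_0-a)(b-\omega_0),\qquad
\Lambda_n=\frac{q^{-r(2n+3r-5)/2}}{h^r},\quad n\in\Z .
\end{equation}
For the uniform problem we prove that
\[
\lambda_n=\Lambda_n+O(q^{Kn})\qquad\text{for every }K.
\]
Thus the two orbits together produce one progression, and the length $b-a$ is invisible to all orders. If $a<\omega_0<b$, the length can nevertheless be recovered from the infinite product $\prod_n\Lambda_n/\lambda_n$.

The first of these facts persists for variable coefficients. For a general quadratic functional satisfying the boundedness, continuity and positivity hypotheses (H1)--(H2) below, $\lambda_n$ is asymptotic to an explicit positive multiple of $\Lambda_n$, and the root functions form a Riesz basis. For coefficients smooth near $\omega_0$, the ratio $\lambda_n/\Lambda_n$ has an expansion in powers of $hq^n$ whose coefficients do not depend on the interval.

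Since $h<0$ when $\omega_0\notin[a,b]$, the parity of $r$ then decides the sign of the large eigenvalues. The equation of motion of the string is ill posed, while that of the beam is well posed, although its energy is indefinite. Finitely many eigenvalues may be nonreal, and we show that their number is unbounded even for \eqref{eq:uniform}.

Section~\ref{sec:prelim} introduces the energy space and the theta functions that we use. The results are in Section~\ref{sec:main}. After analysing the uniform problem in \S\ref{sub:uniform}, we prove Weyl's law in \S\ref{sub:weyl} (Theorem~\ref{thm:weyl}). The full expansion and the product formula follow in \S\ref{sub:exp} (Theorems~\ref{thm:exp} and~\ref{thm:prod}). Nonreal eigenvalues are treated in \S\ref{sub:nonreal} (Theorem~\ref{thm:nonreal}), and \S\ref{sub:ex} compares three concrete intervals.

\section{Preliminaries}\label{sec:prelim}

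We write $[k]_q=(1-q^k)/(1-q)$ and $(z;p)_n=\prod_{0\le k<n}(1-zp^k)$. The Jackson--N\"orlund integral is $\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a$, where
\[
\int_{\omega_0}^xf(t)\,d_{q,\omega}t=(1-q)(x-\omega_0)\sum_{k\ge0}q^kf(\sigma^k(x)).
\]

\begin{definition}
The \emph{orbit} of $x$ is $\{\sigma^k(x):k\in\Z\}$. The interval $[a,b]$ is \emph{nonresonant} if $a$, $b$ and $\omega_0$ have three different orbits.
\end{definition}

Intervals are nonresonant unless we say otherwise. A translation turns $\sigma$ into $t\mapsto qt$. We state hypotheses and theorems in the original variable, and take $\omega_0=0$ in all lemmas and proofs. Then $h=-(1-q)^2ab$, and nonresonance means that $ab\ne0$ and $a/b\notin q^{\Z}$. Writing $D$ for Hahn's operator and $Uy=y\circ\sigma$, we have
\[
(1-q)\,tD=1-U,\qquad DU=qUD.
\]

Let $\LL=aq^{\Z}\cup bq^{\Z}$ and $T=\{aq^k,bq^k:k\ge0\}$. Define $\epsilon(t)=\operatorname{sgn}b$ on the orbit of $b$ and $\epsilon(t)=-\operatorname{sgn}a$ on the orbit of $a$. Multiplication by $\epsilon$ commutes with $D$ and $U$. For complex functions on $\LL$ put
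\[
\int f=(1-q)\sum_{t\in\LL}\epsilon(t)|t|f(t),\qquad
\|f\|^2=(1-q)\sum_{t\in\LL}|t|\,|f(t)|^2,
\]
and let $L^2$ be the corresponding Hilbert space. If $f$ vanishes outside $T$, then $\int f$ is its Jackson--N\"orlund integral from $a$ to $b$. We have
\begin{equation}\label{eq:parts}
\int Uf=q^{-1}\int f,\qquad \int f\,Dg=-\int Df\,Ug-[fg].
\end{equation}
In the second formula $g$ has bounded support, $Df$ and $Dg$ are absolutely integrable near $0$, and $[u]$ is the limit of $u$ at $0$ along the orbit of $b$ minus its limit along the orbit of $a$. If $f(t)\to0$ as $t\to0$, then
\begin{equation}\label{eq:ftc}
f(t)=(1-q)t\sum_{k\ge0}q^k(Df)(q^kt).
\end{equation}

Let $H$ be the space of all $y\in L^2$ such that $D^ry\in L^2$ and, for each $i<r$, $D^iy(t)$ has a limit as $t\to0$ in $\LL$. Let $Jy$ be the polynomial of degree less than $r$ with the same $r$ limits, and let $\chi$ be the indicator function of $\{|t|\le1\}$. For $\lambda\neq0$ put
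\[
\|y\|_\lambda^2=\|D^ry\|^2+|\lambda|\,\|y\|^2,\qquad \|y\|_H=\|y\|_1 .
\]

\begin{lemma}\label{lem:H}
The space $H$ consists of the functions $y=\chi P+w$, where $P$ is a polynomial of degree less than $r$ and $w,t^{-r}w\in L^2$. Here $P=Jy$, and $\|y\|_H$ is equivalent to $|P|+\|w\|+\|t^{-r}w\|$, for any norm $|\cdot|$ on these polynomials. Moreover, with $\ell=|\lambda|^{-1/(2r)}$,
\begin{equation}\label{eq:sob}
\|D^iy\|\le C\ell^{r-i}\|y\|_\lambda\quad(0\le i\le r),\qquad
\sup|y|\le C\ell^{r-1/2}\|y\|_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Since $t^iD^i$ is a polynomial in $U$, we have $\|D^iw\|\le C\|t^{-i}w\|$. If $t^{-r}w\in L^2$, then also $D^iw(t)=O(|t|^{r-i-1/2})$. So every function of the stated form lies in $H$, with the required upper bound for its norm.

Conversely, \eqref{eq:ftc} gives
\[
\|t^{-j-1}f\|\le(1-q)\sum_{k\ge0}q^{k(j+1/2)}\|t^{-j}Df\|,\qquad j\ge0 .
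\]
Applying this $r$ times, we get $\|t^{-r}(y-Jy)\|\le C\|D^ry\|$ for $y\in H$. Evaluation at $r$ fixed points of $\LL$ then gives $|Jy|\le C\|y\|_H$, and the equivalence of norms follows.

These estimates prove \eqref{eq:sob} for $\ell=1$. The dilation $t\mapsto\ell t$ gives it for $\ell\in q^\Z$, and hence for all $\ell>0$.
\end{proof}

For $0<p<1$ we use Jacobi's triple product \cite{GR} in the form
\[
\theta_p(z):=\sum_{n\in\Z}p^{n(n-1)/2}(-z)^n=(z;p)_\infty(p/z;p)_\infty(p;p)_\infty,
\]
and we put $\theta_p^+(z)=\theta_p(-|z|)>0$. The zeros of $\theta_p$ are simple and form the set $p^\Z$. Also $\theta_p(pz)=-\theta_p(z)/z$. With $\zeta=e^{2\pi i/r}$, the product $\prod_{j=0}^{r-1}\theta_q(\zeta^jz)$ is a nonzero constant multiple of $\theta_{q^r}(z^r)$. We also need the classical identity
\begin{equation}\label{eq:theta}
\theta_q(u)\theta_q(v)=\theta_{q^2}(-uv)\,\theta_{q^2}(-qu/v)-v\,\theta_{q^2}(-quv)\,\theta_{q^2}(-u/v).
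\end{equation}
It follows by writing the pair of summation indices on the left as $(k+l,k-l)$ or as $(k+l,k-l+1)$.

\section{Main Results}\label{sec:main}

Fix $r\ge1$ and write $y^{[i]}=D^i_{q,\omega}[y\circ\sigma^{r-i}]$ for $0\le i\le r$. These are the arguments of the Lagrangian in \cite{BMT}. We consider the bilinear forms
\[
\E(y,\eta)=\int_a^b\sum_{i,j=0}^rp_{ij}\,y^{[i]}\eta^{[j]}\,d_{q,\omega}t,\qquad
\M(y,\eta)=\int_a^b\rho\,y^{[0]}\eta^{[0]}\,d_{q,\omega}t .
\]
The energy $\E$ has the form of a general second variation, and $\M$ is the mass. The coefficients are real functions on $T\cup\{\omega_0\}$ subject to two hypotheses:
\begin{enumerate}
\item[(H1)] the functions $p_{ij}=p_{ji}$ are bounded, $p_{rr}$ is continuous at $\omega_0$, and $p_{rr}(\omega_0)>0$;
\item[(H2)] $\rho$ is positive everywhere and continuous at $\omega_0$.
\end{enumerate}
In proofs we normalize $p_{rr}(0)=\rho(0)=1$, and extend each coefficient to $\LL$ by its value at $0$.

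The boundary conditions in \eqref{eq:uniform} say that $y$ vanishes at the $2r$ \emph{clamped points} $aq^k,bq^k$, $0\le k<r$. We extend functions on $T$ by zero, and accordingly put
\[
L^2_0=\{y\in L^2:y(aq^k)=y(bq^k)=0\text{ for all }k<r\},\qquad H_0=H\cap L_0^2 .
\]
Thus $H_0$ is the space of variations of \cite{BMT}, with continuity of $D^ry$ at the fixed point relaxed to square integrability. For $\eta\in H_0$ every $\eta^{[j]}$ is supported in $T$. The embedding $H_0\subset L_0^2$ is compact, by \eqref{eq:sob} and dominated convergence.

\begin{definition}
The operator $A$ in $L_0^2$ is defined as follows: $Ay=f$ means that $y\in H_0$, $f\in L_0^2$ and $\E(y,\eta)=\M(f,\eta)$ for all $\eta\in H_0$. We write $B_\lambda=\E-\lambda\M$.
\end{definition}

The domain of $A$ contains the finitely supported functions in $L_0^2$, so it is dense.

\begin{remark}
Let $\eta$ be the indicator function of a point $t$ close to the fixed point. Then $\E(\eta,\eta)$ and $\M(\eta,\eta)$ both have the sign $\epsilon(t)$. Hence both forms are indefinite if $\omega_0\notin[a,b]$, and the usual minimax principle does not apply.
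\end{remark}

\subsection{The uniform problem}\label{sub:uniform}

Let $\E^0$, $\M^0$, $B^0_\lambda$ and $A_0$ correspond to $p_{rr}=\rho=1$, with all other coefficients zero. Put
\[
S=(-1)^rq^{-r(r-1)/2}U^{-r}D^{2r}.
\]
For entire $g$, the equation $SY-\lambda Y=g$ is a recursion for the Taylor coefficients of $Y$. The coefficient of $t^{n+2r}$ is that of $t^n$ in $\lambda Y+g$, multiplied by a factor $O(q^{rn})$. So there is exactly one entire solution with prescribed coefficients of $1,t,\dots,t^{2r-1}$, and it is entire in $\lambda$ too.

\begin{lemma}\label{lem:entire}
Let $g$ be entire. A function $y\in H_0$ satisfies $B_\lambda^0(y,\eta)=\M^0(g,\eta)$ for all $\eta\in H_0$ if and only if it agrees on $T$ with an entire solution of $SY-\lambda Y=g$. If $y\in H$ satisfies this identity, with integrals over $\LL$, for all $\eta\in H$ of bounded support, then it agrees with such a solution on $\LL$.
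\end{lemma}

\begin{proof}
Suppose that $D^{2r}y$ is bounded near $0$ and that $\eta\in H$ has bounded support. Then $r$ integrations by parts give
\begin{equation}\label{eq:green}
\E^0(y,\eta)=\M^0(Sy,\eta)+\sum_{j=0}^{r-1}C_j\,[D^{r+j}y]\,(D^{r-1-j}\eta)(0),\qquad C_j\ne0 .
\end{equation}
For finitely supported $\eta$ this holds for every $y$, with the last sum omitted. The jumps of an entire function vanish, which proves sufficiency.

Conversely, finitely supported test functions give $Sy-\lambda y=g$ at $aq^k$ and $bq^k$, for $k\ge r$ in the first case and for all $k$ in the second. Hence $D^{2r}y$ is bounded near $0$. Taking $\eta$ polynomial near $0$ in \eqref{eq:green}, we see that all the jumps vanish. So $D^jy$ has a limit at $0$ for each $j<2r$.

Let $Y$ be the entire solution with these limits, and let $z=y-Y$. For small $\delta$, \eqref{eq:ftc} gives
\[
\sup_{|t|\le\delta}|z|\le|\lambda|\,\delta^{2r}\sup_{|t|\le\delta}|z|,
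\]
so $z=0$ near $0$. The equation expresses $z(t)$ through $z(qt),\dots,z(q^{2r}t)$. Therefore $z=0$ on $T$, respectively on $\LL$.
\end{proof}

In particular, the eigenfunctions of $A_0$ correspond to the nonzero entire solutions of \eqref{eq:uniform}. Let $Y_j(t,\lambda)=t^j+O(t^{2r})$, $0\le j<2r$, solve $SY=\lambda Y$. Let $X(\lambda)$ be the matrix of their values at the clamped points, and put $F(\lambda)=\det X(\lambda)$. Then $F(0)$ is the Vandermonde determinant of the clamped points, so it is not zero.

\begin{lemma}\label{lem:mult}
The eigenvalues of $A_0$ are the zeros of $F$, and their algebraic multiplicities are the orders of these zeros.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:entire} and induction, $\ker(A_0-\lambda_0)^k$ corresponds to the entire solutions of $(S-\lambda_0)^kY=0$ for which all the functions $(S-\lambda_0)^iY$ vanish at the clamped points.

The entire solutions of $(S-\lambda_0)^kY=0$ form a space of dimension $2rk$. Each is the coefficient of $(\lambda-\lambda_0)^{k-1}$ in $\sum_j\alpha_j(\lambda)Y_j(t,\lambda)$, for a unique vector polynomial $\alpha$ of degree less than $k$. The operator $S-\lambda_0$ sends each coefficient of this expansion to the preceding one. So the vanishing conditions say that $X(\lambda)\alpha(\lambda)=O((\lambda-\lambda_0)^k)$. By the Smith normal form of $X$ at $\lambda_0$, for large $k$ the dimension of the space of such $\alpha$ is the order of $F$ at $\lambda_0$.
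\end{proof}

The solutions of $SY=\lambda Y$ can be expressed through the $q$-cosine and $q$-sine of \cite{KSw}, which we normalize as
\[
c_\nu(t)=\sum_{n\ge0}\frac{q^{n(n-1)}(-\nu t^2)^n}{(q;q)_{2n}},\qquad
s_\nu(t)=t\sum_{n\ge0}\frac{q^{n^2}(-\nu t^2)^n}{(q;q)_{2n+1}} .
\]
Both satisfy
\begin{equation}\label{eq:second}
(1-q)^2D^2Y=-\nu\,UY .
\end{equation}
Since $DU=qUD$, this implies $SY=\lambda Y$ with
\begin{equation}\label{eq:nu}
\lambda=q^{r(r-1)/2}(1-q)^{-2r}\nu^r .
\end{equation}
Put $\nu_j=\zeta^j\nu$ for $0\le j<r$. Comparing Taylor coefficients, we see that the matrix expressing $c_{\nu_j},s_{\nu_j}$ through $Y_0,\dots,Y_{2r-1}$ consists of two Vandermonde blocks, up to constant factors. Its determinant is a nonzero constant times $\nu^{r(r-1)}$. So these $2r$ functions form a basis of solutions when $\lambda\ne0$.

We compare them with $\hat c_\nu(t)=\theta_{q^2}(\nu t^2)$ and $\hat s_\nu(t)=t\,\theta_{q^2}(q\nu t^2)$. Since $(q;q)_n\to(q;q)_\infty$, termwise comparison gives, as $|\nu t^2|\to\infty$,
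\begin{equation}\label{eq:cs}
\begin{aligned}
(q;q)_\infty c_\nu(t)&=\hat c_\nu(t)+o\big(\theta^+_{q^2}(\nu t^2)\big),\\
(q;q)_\infty s_\nu(t)&=\hat s_\nu(t)+o\big(|\nu|^{-1/2}\theta^+_{q^2}(\nu t^2)\big).
\end{aligned}
\end{equation}
Here we used that $|z|^{1/2}\theta^+_{q^2}(qz)/\theta^+_{q^2}(z)$ is invariant under $z\mapsto q^2z$, and hence bounded. Each main term is bounded by a constant times the quantity inside its $o(\cdot)$. For $f=\hat c_\nu$ and for $f=\hat s_\nu$ we have
\begin{equation}\label{eq:quasi}
f(xq^k)=(-\nu x^2)^{-k}q^{-k(k-1)}f(x),\qquad k\in\Z .
\end{equation}
Finally, \eqref{eq:theta} with $u=-\nu ab$ and $v=a/b$ gives
\begin{equation}\label{eq:W}
W(\nu):=\hat c_\nu(a)\hat s_\nu(b)-\hat s_\nu(a)\hat c_\nu(b)=b\,\theta_q(a/b)\,\theta_q(-\nu ab).
\end{equation}
The product $ab$ enters the spectrum through this identity.

\begin{lemma}\label{lem:F}
There is $C\ne0$, depending only on $q$ and $r$, such that, as $|\lambda|\to\infty$,
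\begin{equation}\label{eq:F}
F(\lambda)=C\,(ab)^{r(r-1)}b^r\,\theta_q(a/b)^r\,\theta_{q^r}(\lambda/\Lambda_1)+o\big(\theta^+_{q^r}(\lambda/\Lambda_1)\big).
\end{equation}
This holds uniformly for $a,b$ in compact subsets of $\mathbb{C}\setminus\{0\}$, resonant or not. For a nonresonant interval and large $N$, the function $F$ has exactly $N$ zeros in the disc $|\lambda|<R_N:=q^{-r/2}|\Lambda_N|$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes nonzero constants depending only on $q$ and $r$. Let $G$ be the determinant of the values of $(q;q)_\infty c_{\nu_j}$ and $(q;q)_\infty s_{\nu_j}$ at the clamped points. Then $G=C\nu^{r(r-1)}F(\lambda)$.

Let $\hat G$ be the corresponding determinant for $\hat c_{\nu_j}$ and $\hat s_{\nu_j}$. By \eqref{eq:quasi}, its matrix is a product of two matrices. The first is block diagonal, with blocks $[(-\nu_jx^2)^{-k}q^{-k(k-1)}]_{0\le k,j<r}$ for $x=a,b$. The second is, after a permutation, block diagonal with $2\times2$ blocks of determinants $W(\nu_j)$. With $u=-\nu ab$ we obtain
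\[
\hat G=C\,u^{-r(r-1)}b^r\,\theta_q(a/b)^r\,\theta_{q^r}(u^r).
\]

In the row of $xq^k$, the entries are $O(|\nu|^{-k}\theta^+_{q^2}(\nu x^2))$, with a further factor $|\nu|^{-1/2}$ in the sine columns. By \eqref{eq:cs}, the entries of $G$ and $\hat G$ differ by $o(1)$ times these bounds. Hence
\[
G-\hat G=o\Big(|\nu|^{-r(r-1)}\big(|\nu|^{-1/2}\theta^+_{q^2}(\nu a^2)\theta^+_{q^2}(\nu b^2)\big)^r\Big)
=o\big(|u|^{-r(r-1)}\theta^+_{q^r}(u^r)\big).
\]
The last step holds because the quotient of the two majorants is continuous and invariant under $\nu\mapsto q^2\nu$. Now
\[
u^{-2r(r-1)}\theta_{q^r}(u^r)=C\,\theta_{q^r}\big(q^{2r(r-1)}u^r\big),
\]
and $q^{2r(r-1)}u^r=\lambda/\Lambda_1$ by \eqref{eq:Lambda} and \eqref{eq:nu}. This proves \eqref{eq:F}.

The function $|\theta_{q^r}|/\theta^+_{q^r}$ is invariant under $z\mapsto q^rz$. Its value at $\lambda/\Lambda_1$ is therefore bounded away from zero on the circles $|\lambda|=R_N$. On these circles $F(\lambda)/(\lambda/\Lambda_1;q^r)_\infty$ tends uniformly to a nonzero constant, and Rouch\'e's theorem gives the number of zeros.
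\end{proof}

\begin{lemma}\label{lem:line}
\textup{(1)} If $\lambda\ne0$ and $\lambda\ne\Lambda_n$ for all $n\in\Z$, then no nonzero entire solution of $SY=\lambda Y$ is bounded on $\LL$.

\textup{(2)} If $-\nu ab\in q^\Z$, then \eqref{eq:second} has a nonzero entire solution that decays faster than every power of $|t|$ as $|t|\to\infty$ in $\LL$.
\end{lemma}

\begin{proof}
Let $Y=\sum_j(\alpha_jc_{\nu_j}+\beta_js_{\nu_j})$ and $x\in\{a,b\}$. By \eqref{eq:cs} and \eqref{eq:quasi}, as $k\to\infty$,
\begin{equation}\label{eq:growth}
\frac{(q;q)_\infty Y(xq^{-k})}{(-\nu x^2)^kq^{-k(k+1)}}
=\sum_{j=0}^{r-1}\zeta^{jk}\big(\alpha_j\hat c_{\nu_j}(x)+\beta_j\hat s_{\nu_j}(x)\big)+o(1).
\end{equation}
If $Y$ is bounded on $\LL$, the periodic sum on the right is zero. So each of its coefficients vanishes, for both values of $x$. If $Y\neq0$, then $W(\nu_j)=0$ for some $j$. By \eqref{eq:W} this means $-\nu_jab\in q^\Z$, and then $\lambda$ is one of the $\Lambda_n$. This proves (1).

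For (2), use $W(\nu)=0$ to choose $Y=\alpha c_\nu+\beta s_\nu\ne0$ such that the right side of \eqref{eq:growth} is $o(1)$ for both values of $x$. For $y_k=Y(xq^{-k})$, equation \eqref{eq:second} reads
\[
y_{k+1}+(\nu x^2q^{-2k-2}-1-q^{-1})\,y_k+q^{-1}y_{k-1}=0 .
\]
If $|y_k|>|y_{k-1}|$ for one sufficiently large $k$, then the same holds for all later $k$, and $y_{k+1}/y_k=-\nu x^2q^{-2k-2}(1+O(q^{2k}))$. The left side of \eqref{eq:growth} would then have a nonzero limit. Hence $|y_k|$ is eventually nonincreasing, and the recurrence gives $|y_k|\le Cq^{2k}|y_{k-1}|$ for large $k$.
\end{proof}

\subsection{Weyl's law}\label{sub:weyl}

For $0\le\tau\le1$, let $B^\tau_\lambda$ and $A_\tau$ correspond to the forms $(1-\tau)\E^0+\tau\E$ and $(1-\tau)\M^0+\tau\M$. Thus $A_1=A$. Put
\[
\Omega_\delta=\{\lambda:|\lambda-\Lambda_n|\ge\delta|\Lambda_n|\text{ for all }n\in\Z\}.
\]
This set is closed and invariant under multiplication by $q^r$. The next estimate takes the place of coercivity.

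\begin{lemma}\label{lem:key}
For each $\delta>0$ there are $C$ and $R$ such that
\[
\|y\|_\lambda\le C\sup_{0\ne\eta\in H_0}\frac{|B^\tau_\lambda(y,\eta)|}{\|\eta\|_\lambda}
\]
for all $y\in H_0$, all $\tau\in[0,1]$ and all $\lambda\in\Omega_\delta$ with $|\lambda|\ge R$.
\end{lemma}

\begin{proof}
Suppose that the estimate fails along a sequence of parameters $\tau_m$ and $\mu_m\in\Omega_\delta$, with $|\mu_m|\to\infty$ and with constants tending to infinity. Choose $\ell_m\in q^\Z$ such that $1\le\ell_m^{2r}|\mu_m|\le q^{-2r}$. Along a subsequence, $\ell_m^{2r}\mu_m\to\lambda\in\Omega_\delta\setminus\{0\}$.

Replace each function $y(t)$ by $y(\ell_mt)$. This turns $H_0$ into a subspace $H_m$ of $H$, defined by a support condition. For each bounded set, $H_m$ eventually contains all elements of $H$ supported in that set. Relative to the leading term, the term with $p_{ij}$ acquires the factor $\ell_m^{2r-i-j}$. By \eqref{eq:sob} it is negligible if $i+j<2r$. So we obtain $y_m\in H_m$, with $\|y_m\|_H=1$, such that
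\begin{equation}\label{eq:blow}
\int P_m\,D^ry_m\,D^r\eta-\lambda\int\rho_m\,U^ry_m\,U^r\eta=o(1)\|\eta\|_H
\end{equation}
uniformly for $\eta\in H_m$. The functions $P_m$ and $\rho_m$ are uniformly bounded and tend to $1$ uniformly on bounded sets. By (H2), the $\rho_m$ have a common positive lower bound.

Any weak limit point of $(y_m)$ in $H$ satisfies $B_\lambda^0(y,\eta)=0$ for all $\eta\in H$ of bounded support, and it is bounded by \eqref{eq:sob}. It is therefore zero, by Lemmas~\ref{lem:entire} and~\ref{lem:line}(1). Hence $y_m\to0$ pointwise and $Jy_m\to0$. Subtracting $\chi Jy_m$, we may assume that $Jy_m=0$, while \eqref{eq:blow} still holds and $\|y_m\|_H\to1$.

Put $v_m=\chi y_m$ and $w_m=(1-\chi)y_m$. The norms $\|y_m\|$ and $\|t^{-r}y_m\|$ are bounded, by Lemma~\ref{lem:H}. Pointwise convergence therefore gives
\[
\|v_m\|\to0,\qquad \|D^rw_m\|\le C\|t^{-r}w_m\|\to0 .
\]
Because $Jy_m=0$, the functions $\epsilon\bar v_m$ and $\epsilon\bar w_m$ lie in $H_m$ and are bounded in $H$. Taking $\eta=\epsilon\bar v_m$ in \eqref{eq:blow} gives $\|D^rv_m\|\to0$. Taking $\eta=\epsilon\bar w_m$ gives $\|w_m\|\to0$. Thus $\|y_m\|_H\to0$, a contradiction.
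\end{proof}

\begin{theorem}[Weyl's law]\label{thm:weyl}
Let $[a,b]$ be nonresonant and assume \textup{(H1)--(H2)}. Then $A$ has compact resolvent and infinitely many eigenvalues. Number them $\lambda_1,\lambda_2,\dots$ by nondecreasing modulus, with algebraic multiplicity. All but finitely many are real and simple, and
\[
\lim_{n\to\infty}\frac{\lambda_n}{\Lambda_n}=\frac{p_{rr}(\omega_0)}{\rho(\omega_0)} .
\]
Moreover, $L_0^2$ has a Riesz basis of root functions of $A$.
\end{theorem}

\begin{proof}
Take $\delta$ so small that the circles $|\lambda|=R_N$ lie in $\Omega_\delta$. The form $B_\lambda^\tau$ is symmetric. So, for large $\lambda\in\Omega_\delta$, Lemma~\ref{lem:key} shows that it defines an isomorphism of $H_0$ onto its dual. Hence $A_\tau-\lambda$ is invertible, and
\begin{equation}\label{eq:res}
\|(A_\tau-\lambda)^{-1}f\|_\lambda\le C|\lambda|^{-1/2}\|f\|,\qquad
\|(A_\tau-\lambda)^{-1}\|\le C|\lambda|^{-1}.
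\end{equation}
The resolvent is compact, and it is norm continuous in $(\tau,\lambda)$.

For large $N$, the rank of the Riesz projection of $A_\tau$ for the disc $|\lambda|<R_N$ is therefore independent of $\tau$. It equals $N$ at $\tau=0$, by Lemmas~\ref{lem:mult} and~\ref{lem:F}. Consequently, for large $n$, the annulus $R_{n-1}<|\lambda|<R_n$ contains exactly one eigenvalue of $A$, namely $\lambda_n$, and it is simple. It is real because $A$ commutes with complex conjugation. It lies outside $\Omega_\delta$, so $|\lambda_n-\Lambda_n|<\delta|\Lambda_n|$. Since $\delta$ can be arbitrarily small, the limit follows.

Let $\Pi_N$ be the above projection for $A$. By \eqref{eq:res}, the $\Pi_N$ are uniformly bounded. For $f$ in the domain of $A$, the identity
\[
(\lambda-A)^{-1}f=\lambda^{-1}f+\lambda^{-1}(\lambda-A)^{-1}Af
\]
gives $\Pi_Nf\to f$. So the root functions are complete.

For large $n$, let $y_n$ be an eigenfunction for $\lambda_n$ with $\|y_n\|=1$, and write $(\Pi_n-\Pi_{n-1})f=l_n(f)y_n$. The resolvent is symmetric with respect to $\M$, and so is this projection. Hence
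\begin{equation}\label{eq:proj}
\M(f,y_n)=l_n(f)\,\M(y_n,y_n),\qquad |\M(y_n,y_n)|\ge1/C .
\end{equation}
The inequality follows by taking $f=\epsilon\bar y_n$, since the functionals $l_n$ are uniformly bounded. Applying \eqref{eq:res} to $f=y_n$ and $\lambda=R_n$, we also get
\begin{equation}\label{eq:yn}
\|y_n\|_{\Lambda_n}\le C\ell_n^{-r},\qquad \ell_n:=q^{\lfloor n/2\rfloor}\asymp|\Lambda_n|^{-1/(2r)} .
\end{equation}

We claim that
\begin{equation}\label{eq:loc}
|t|^{1/2}|y_n(t)|\le C\min\big\{(|t|/\ell_n)^{1/2},\,(\ell_n/|t|)^r\big\}.
\end{equation}
The first bound follows from \eqref{eq:sob} and \eqref{eq:yn}. For the second, we may assume that $y_n(t)\ne0$. Let $\eta\in H_0$ be supported at $t$, with $\|\eta\|=1$. Since $T$ is bounded, $\|\eta^{[j]}\|\le C|t|^{-r}$ for all $j\le r$. The identity $\lambda_n\M(y_n,\eta)=\E(y_n,\eta)$ then gives
\[
\ell_n^{-2r}|t|^{1/2}|y_n(t)|\le C\ell_n^{-r}|t|^{-r},
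\]
which is the second bound.

By \eqref{eq:loc}, the matrix $(|t|^{1/2}|y_n(t)|)_{n,t}$ has bounded row and column sums. Schur's test shows that $(y_n)$ is a Bessel sequence. By \eqref{eq:proj}, also $\sum_n|l_n(f)|^2\le C\|f\|^2$. Together these give $\|\sum\alpha_ny_n\|^2\asymp\sum|\alpha_n|^2$. Fix a large $N$, and add to $(y_n)_{n>N}$ a basis of root functions for the range of $\Pi_N$. By completeness, the result is a Riesz basis.
\end{proof}

\begin{corollary}\label{cor:parity}
Make the assumptions of Theorem~\ref{thm:weyl}. If $a<\omega_0<b$ or $r$ is even, then $\lambda_n\to+\infty$. In this case $\dot y+Ay=0$ and $\ddot y+Ay=0$ are well posed: $-A$ generates a strongly continuous semigroup and a cosine family on $L_0^2$. If $\omega_0\notin[a,b]$ and $r$ is odd, then $\lambda_n\to-\infty$ and $-A$ generates neither.
\end{corollary}

\begin{proof}
The sign of $\Lambda_n$ is that of $h^r$. By Theorem~\ref{thm:weyl}, $A$ is similar to the direct sum of a finite matrix and a real diagonal operator. A self-adjoint operator generates either kind of family exactly when it is bounded above.
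\end{proof}

\subsection{The complete asymptotic expansion}\label{sub:exp}

One might expect the ratio $a/b$ to appear in the corrections to Weyl's law. It does not. The reason is that $D$, $U$ and multiplication by $t$ act on the solutions from Lemma~\ref{lem:line}(2) by matrices that do not involve this ratio. Matrices of this kind are familiar from representations of the $q$-deformed Heisenberg algebra \cite{Wess}.

\begin{theorem}\label{thm:exp}
In addition to the assumptions of Theorem~\ref{thm:weyl}, suppose that $\rho$ and all the $p_{ij}$ agree near $\omega_0$ with $C^\infty$ functions. There are real numbers $\gamma_0,\gamma_1,\dots$, depending only on $q$, $r$ and the Taylor coefficients of these functions at $\omega_0$, such that for every $K\ge1$
\[
\lambda_n=\Lambda_n\Big(\sum_{k=0}^{K-1}\gamma_k\,(hq^n)^k+O(q^{Kn})\Big).
\]
Thus, for the same coefficients, two nonresonant intervals with the same value of $(\omega_0-a)(b-\omega_0)$ satisfy $\lambda_n-\lambda_n'=O(q^{Kn})$ for every $K$. For the uniform problem, $\lambda_n=\Lambda_n+O(q^{Kn})$ for every $K$.
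\end{theorem}

\begin{proof}
\emph{Step 1: matrices independent of the interval.}
Let $\nu=-q^{-(n+2r-3)}/(ab)$, so that \eqref{eq:nu} gives $\Lambda_n$. Let $\phi$ be a solution as in Lemma~\ref{lem:line}(2), with $\|\phi\|=1$. Choose $\xi\in\mathbb{C}$ with
\begin{equation}\label{eq:xi}
\xi^2=-1/\nu=-(1-q)^{-2}q^{2r-3}\,hq^n .
\end{equation}
For $k\in\Z$ put $\phi_{2k}=U^k\phi$ and $\phi_{2k+1}=\xi(1-q)U^kD\phi$.

Let $V$ be the real vector space with algebraic basis $(e_j)_{j\in\Z}$. Define $\Phi e_j=\phi_j$ and
\[
\mathsf Ue_j=e_{j+2},\qquad
\mathsf De_j=q^{\lfloor j/2\rfloor}e_{j+1},\qquad
\mathsf Te_{j+1}=q^{-\lfloor j/2\rfloor}(e_j-e_{j+2}).
\]
Equation \eqref{eq:second} and the identities $DU=qUD$ and $(1-q)tD=1-U$ give
\begin{equation}\label{eq:inter}
U\Phi=\Phi\mathsf U,\qquad (1-q)D\Phi=\xi^{-1}\Phi\mathsf D,\qquad t\Phi=\xi\,\Phi\mathsf T .
\end{equation}

Write $\ell=\ell_n$. The operator $U^{-1}$ sends solutions of \eqref{eq:second} for $\nu$ to solutions for $q^{-2}\nu$. So we can make our choices in such a way that $\xi/\ell$ and the functions $\ell^{1/2}\phi_j(\ell t)$ depend on $n$ only through its parity. Hence, for fixed $i,l\ge0$ and $j$,
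\begin{equation}\label{eq:size}
\|t^lD^i\phi_j\|=O(\ell^{\,l-i}).
\end{equation}
Outside any fixed neighbourhood of $0$, the norm of $\phi_j$ is $O(\ell^K)$ for every $K$.

\emph{Step 2: a formal eigenvalue.}
Suppose first that the coefficients are polynomials. For entire $Y$ and $\eta\in H_0$, \eqref{eq:parts} gives $B_\lambda(Y,\eta)=q^{-r}\int(\mathcal AY-\lambda mY)\eta$, where $m(t)=\rho(q^{-r}t)$ and
\[
\mathcal A=\sum_{i,j=0}^r(-1)^jU^{j-r}(U^{-1}D)^j\,p_{ij}(t)\,D^iU^{r-i}.
\]
Since $\Lambda_n=(-1)^rq^{r(r-1)/2}((1-q)\xi)^{-2r}$, the relations \eqref{eq:inter} give
\[
\Lambda_n^{-1}\mathcal A\Phi=\sum_{k\ge0}\xi^k\Phi\mathsf A_k,\qquad
m\Phi=\sum_{k\ge0}\xi^k\Phi\mathsf M_k .
\]
The operators $\mathsf A_k$ and $\mathsf M_k$ are real polynomials in $\mathsf U^{\pm1}$, $\mathsf D$ and $\mathsf T$, independent of $a$, $b$ and $n$.

The monomial $t^l$ in $p_{ij}$ contributes to $\mathsf A_k$ with $k=l+2r-i-j$, and the monomial $t^l$ in $\rho$ contributes to $\mathsf M_l$. So $\mathsf A_k$ and $\mathsf M_k$ shift indices by amounts congruent to $k$ modulo $2$. They involve only Taylor coefficients of degree at most $k$, and are therefore defined for smooth coefficients too. Moreover $\mathsf M_0=1$ and
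\[
\mathsf A_0e_j=q^{-r(r-1)}\mathsf U^{-r}\mathsf D^{2r}e_j=q^{rj}e_j .
\]

We now use the Rayleigh--Schr\"odinger recursion to solve
\begin{equation}\label{eq:formal}
\Big(\sum\xi^k\mathsf A_k\Big)\Big(\sum\xi^kw_k\Big)
=\Big(\sum g_k\xi^k\Big)\Big(\sum\xi^k\mathsf M_k\Big)\Big(\sum\xi^kw_k\Big)
\end{equation}
in formal power series. Take $w_0=e_0$ and $g_0=1$. For $k\ge1$, require $w_k\in V$ to have no $e_0$-component. The equation of order $k$ prescribes $(\mathsf A_0-1)w_k-g_ke_0$ in terms of earlier data. It has a unique solution, because $q^{rj}\ne1$ for $j\ne0$.

The $g_k$ are real and independent of $a$, $b$ and $n$. By induction, $w_k$ involves only indices congruent to $k$ modulo $2$, and $g_k=0$ for odd $k$. For the uniform problem, $g_k=0$ for all $k\ge1$.

\emph{Step 3: the true eigenvalue.}
Fix $K\ge1$ and put
\[
Y=\sum_{k<K}\xi^k\Phi w_k,\qquad \mu=\Lambda_n\sum_{k<K}g_k\xi^k .
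\]
Let $y\in H_0$ equal $Y$ at $aq^k,bq^k$ for $k\ge r$, and vanish elsewhere. Then $\|y\|\to1$ and $\mu/\Lambda_n\to1$. We claim that
\begin{equation}\label{eq:quasimode}
|B_\mu(y,\eta)|\le C\ell^{K-r}\|\eta\|_{\Lambda_n},\qquad\eta\in H_0 .
\end{equation}
By \eqref{eq:sob}, $\|\eta^{[j]}\|\le C\ell^{r-j}\|\eta\|_{\Lambda_n}$. The norm $\|y-Y\|_H$ is smaller than every power of $\ell$, so we may replace $y$ by $Y$. Replacing the coefficients by their Taylor polynomials of degree less than $K$ changes them by $O(|t|^K)$ on $T$. By \eqref{eq:size}, the resulting error satisfies the bound in \eqref{eq:quasimode}. For these polynomial coefficients, \eqref{eq:formal} and \eqref{eq:size} give $\|\mathcal AY-\mu mY\|=O(\ell^{K-2r})$. This proves the claim.

Fix a small $\delta$, and let $\lambda$ lie on the circle $|\lambda-\Lambda_n|=\delta|\Lambda_n|$. The function $z=y-(\lambda-\mu)(\lambda-A)^{-1}y$ satisfies $B_\lambda(z,\eta)=B_\mu(y,\eta)$ for all $\eta\in H_0$. By Lemma~\ref{lem:key} and \eqref{eq:quasimode}, $\|z\|=O(\ell^K)$. Dividing by $\lambda-\mu$ and integrating over the circle, we get
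\[
\|y-l_n(y)y_n\|=O(\ell^K).
\]
So $|\M(y,y_n)|$ is bounded away from zero, by \eqref{eq:proj}. Finally, \eqref{eq:yn} and \eqref{eq:quasimode} give
\[
(\lambda_n-\mu)\,\M(y,y_n)=B_\mu(y,y_n)=O(\ell^{K-2r}).
\]
Thus $\lambda_n/\Lambda_n=\sum_{k<K}g_k\xi^k+O(q^{Kn/2})$. Replacing $K$ by $2K$ and using \eqref{eq:xi} completes the proof.
\end{proof}

The length does appear in a quantity that involves all the eigenvalues.

\begin{theorem}\label{thm:prod}
For the uniform problem on a nonresonant interval,
\[
\prod_{n\ge1}\frac{\Lambda_n}{\lambda_n}
=C_{q,r}\prod_{k\ge1}\Big(1+\frac{q^k(b-a)^2}{[k]_q^2\,h}\Big)^{\min(k,r)},
\]
where $C_{q,r}\ne0$ depends only on $q$ and $r$. In particular, for given $q$ and $r$, the spectrum determines $b-a$ among intervals with $a<\omega_0<b$.
\end{theorem}

\begin{proof}
By \eqref{eq:F}, $F$ has order zero. So $F(\lambda)=F(0)\prod_n(1-\lambda/\lambda_n)$. By Theorem~\ref{thm:exp}, $\sum_n|\lambda_n-\Lambda_n|<\infty$. Therefore, by \eqref{eq:F} again,
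\[
\prod_{n\ge1}\frac{\Lambda_n}{\lambda_n}
=\lim_{\lambda\to i\infty}\frac{F(\lambda)}{F(0)\,(\lambda/\Lambda_1;q^r)_\infty}
=C\,\frac{(ab)^{r(r-1)}b^r\theta_q(a/b)^r}{F(0)} .
\]
Here and below $C\neq0$ depends only on $q$ and $r$. Put $d_k=(1-q^ka/b)(1-q^kb/a)$. The Vandermonde formula and the triple product give
\[
F(0)=C(ab)^{r(r-1)}(b-a)^r\prod_{k=1}^{r-1}d_k^{\,r-k},\qquad
b\,\theta_q(a/b)=(q;q)_\infty(b-a)\prod_{k\ge1}d_k .
\]
The formula follows, since $d_k=(1-q^k)^2\big(1+q^k(b-a)^2/([k]_q^2h)\big)$.

If $a<\omega_0<b$, then $h>0$, and $h$ is determined by Theorem~\ref{thm:weyl}. For fixed $h>0$, the product over $k$ is strictly increasing in $b-a$.
\end{proof}

\subsection{Nonreal eigenvalues}\label{sub:nonreal}

When $a$ and $b$ lie on the same orbit, the integral is a finite sum with positive weights. We show that near such intervals the number of nonreal eigenvalues is unbounded.

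\begin{theorem}\label{thm:nonreal}
Fix $q$, $\omega$, $r$, an integer $N\ge r$, and one end $x\ne\omega_0$ of the interval. Let the other end tend to $\sigma^N(x)$ through values different from $\sigma^N(x)$. Then the number of nonreal eigenvalues of the uniform problem, counted with multiplicity, tends to infinity.
\end{theorem}

\begin{proof}
Interchanging $a$ and $b$ changes at most the sign of $F$. So we may take $b=x$ and $a=q^Nb(1+\tau)$, disregarding their order. The clamped points are distinct for small complex $\tau$. Hence $f_\tau(z)=F(\Lambda_1z)/F(0)$ is holomorphic in $(\tau,z)$. By Lemma~\ref{lem:F},
\[
f_\tau(z)=\kappa(\tau)\theta_{q^r}(z)+o\big(\theta^+_{q^r}(z)\big)
\]
uniformly in $\tau$, where $\kappa$ has a zero of order exactly $r$ at $0$. By Cauchy's formula, the coefficient of $\tau^r$ in $f_\tau(z)$ grows like $\theta^+_{q^r}(z)$ as $z\to-\infty$. In particular, it is not a polynomial in $z$.

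On the other hand, $f_0$ is a polynomial. Indeed, let a nonzero entire solution of $SY=\lambda Y$ vanish at $bq^k$ for $0\le k<r$ and for $N\le k<N+r$. It cannot vanish at $2r$ consecutive points of the orbit, since it would then vanish on the whole orbit. So its values at $bq^k$, $r\le k<N$, form an eigenvector, with eigenvalue $\lambda$, of a fixed matrix of size $N-r$. Thus $f_0$ has finitely many zeros, and it has order zero.

Let $G_\tau$ be the polynomial with $G_\tau(0)=1$ whose zeros are the zeros of $f_\tau$ close to those of $f_0$. By the residue theorem, it is holomorphic in $\tau$. Write
\[
\frac{f_\tau(z)}{G_\tau(z)}=\prod_j(1-x_jz),\qquad |x_1|\ge|x_2|\ge\cdots,\qquad P_k(\tau)=\sum_jx_j^k .
\]
Near $z=0$ we have
\begin{equation}\label{eq:log}
f_\tau(z)=G_\tau(z)\exp\Big(-\sum_{k\ge1}P_k(\tau)z^k/k\Big).
\end{equation}
So each $P_k$ is holomorphic, and $P_k(0)=0$.

Suppose that at most $M$ of the $x_j$ are nonreal along a sequence of nonzero real $\tau\to0$. Along this sequence $x_1\neq0$, by Theorem~\ref{thm:weyl}, and
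\begin{equation}\label{eq:l2}
\sum_j|x_j|^2\le|P_2(\tau)|+2M|x_1|^2 .
\end{equation}
We claim that $P_{k_0}(\tau)/|x_1|^{k_0}$ does not tend to zero for some $k_0\ge2$. Otherwise \eqref{eq:l2} gives $|x_j/x_1|\le Cj^{-1/2}$. Along a subsequence, $x_j/|x_1|\to u_j$ for every $j$, with $|u_1|=1$. Dominated convergence gives $\sum_ju_j^k=0$ for all $k\ge3$. Then the meromorphic function $\sum_ju_j^3/(1-u_jz)$ vanishes identically, although it has a pole at $1/u_1$. This proves the claim.

Along a subsequence we therefore have $|x_1|^{k_0}=O(|\tau|)$. By \eqref{eq:l2},
\[
|P_k(\tau)|\le C|x_1|^{k-2}=O\big(|\tau|^{(k-2)/k_0}\big),\qquad k\ge2 .
\]
So the order of vanishing of $P_k$ at $0$ tends to infinity with $k$. By \eqref{eq:log}, the coefficient of every power of $\tau$ in $f_\tau(z)$ is then a polynomial in $z$. This contradicts the first paragraph.
\end{proof}

\subsection{An Example}\label{sub:ex}

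Take $q=\omega=\frac12$, as in the example of \cite{BMT}, so that $\omega_0=1$. The intervals
\[
[-1,3],\qquad [0,5],\qquad [\tfrac73,4]
\]
are nonresonant, with $h=1$, $1$ and $-1$, respectively. Their lengths are $4$, $5$ and $\frac53$. By Theorem~\ref{thm:exp}, the uniform beam ($r=2$) satisfies
\[
\lambda_n=2^{2n+1}+O(2^{-Kn})\qquad\text{for every }K
\]
on all three. So the differences between the $n$th eigenvalues of the three beams tend to zero faster than any exponential. The first two spectra are nevertheless different, by Theorem~\ref{thm:prod}.

For the uniform string ($r=1$), we get $\lambda_n=2^{n-1}+O(2^{-Kn})$ on the first two intervals and $\lambda_n=-2^{n-1}+O(2^{-Kn})$ on the third. On $[\frac73,4]$ the equation of motion is therefore well posed for the beam and ill posed for the string.

We leave open how the number of nonreal eigenvalues behaves when $(\omega,q)\to(0,1)$ with $\omega_0$ fixed outside $[a,b]$.

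\end{document}
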